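\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Un}{\mathsf{U}}
\newcommand{\sym}{\nabla^{s}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\tnorm}[1]{|\!|\!| #1|\!|\!|}
\renewcommand{\div}{\operatorname{div}}
\DeclareMathOperator{\tr}{tr}
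\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Diss}{Diss}

\title{Approximate Boundary Controllability of von Mises Perfect Plasticity:\\
Tracking of Displacements and Small Residual Stresses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the quasi-static Prandtl--Reuss system with isotropic elasticity and the von Mises yield condition in a smooth bounded domain of dimension $n\ge2$. The Dirichlet data are the only control. If the whole boundary is controlled, then every smooth path of equilibrated, admissible states with trace-free plastic strain can be tracked to any accuracy, provided that its residual stress is small in $C^2$. The path need not obey the flow rule, and its displacement may be arbitrarily large. The approximation holds for all of the possibly many weak solutions, and the dissipated energy tends to the least possible value. If only part of the boundary is controlled, tracking remains possible for plastic flow in an open set that contains a collar of this part. At bounded dissipation, restrictions of both kinds are shown to be necessary. The proof uses elastic fields that reach the yield surface at a single, prescribed interior point.
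\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies which deformations of a perfectly plastic body can be produced by moving its boundary. The body obeys the \emph{quasi-static Prandtl--Reuss system} at small strain:
\begin{equation}\label{eq:S}\tag{S}
\left\{\quad
\begin{aligned}
 -\div\sigma&=0,\qquad \sigma=\Cb(\sym u-z),\qquad \dot z\in\partial I_{\KK}(\sigma) &&\text{in }\Omega,\\
 u&=u_D\ \text{ on }\Gamma_D,\qquad \sigma\nu=0\ \text{ on }\Gamma_N,\\
 u(0)&=u_0,\qquad\sigma(0)=\sigma_0&&\text{in }\Omega .
\end{aligned}\right.
\end{equation}
The unknowns are the displacement $u$, the stress $\sigma$, and the plastic strain $z$. The domain $\Omega\subset\R^n$, $n\ge2$, is smooth and bounded, $\Cb$ is isotropic, and $I_\KK$ is the indicator function of the stresses that satisfy the von Mises condition. There are no loads, and $u_D$ is the control. Meyer and Walther \cite{MW2} introduced the \emph{displacement tracking problem}
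\begin{equation}\label{eq:P}\tag{P$_\alpha$}
 \min\ \Psi(u)+\frac\alpha2\|u_D\|^2_{H^1(0,T;H^2(\Omega;\R^n))}
 \quad\text{s.t. \eqref{eq:S} and } u_D(0)=u_0\text{ on }\Gamma_D .
\end{equation}
They proved that it has solutions and approximated these by regularization under a smoothness hypothesis. How small a tracking term $\Psi$ can be made is a question of controllability, which their work leaves open.

There are good reasons to expect that little can be achieved. As long as the response is elastic, increments of the displacement solve the Lam\'e system and are determined by their boundary values. Large boundary data do not force the interior to follow, because the deviatoric stress is bounded and the body may slip along $\Gamma_D$. Finally, the displacement is in general not unique \cite{Suquet}, so a control need not determine its outcome. Nevertheless, we prove the following.
\begin{enumerate}
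\item[(A)] \emph{Control on the whole boundary} (Theorem~\ref{thm:main}). Let $(u_d,\sigma_d)$ be a smooth path that starts at the initial state, satisfies the equilibrium and yield conditions, and has trace-free plastic strain $z_d$. Assume that its residual stress, that is, the stress left after elastic unloading, stays below a fixed threshold in $C^2$. The flow rule is not imposed. Then there are controls for which \emph{every} weak solution is arbitrarily close to this path, in $L^1\times L^2$ with respect to space. Closeness holds in the mean square over time, at the final time, and, after elastic unloading, uniformly in time. The dissipated energy tends to $\int_0^T\!\int_\Omega|\dot z_d|$, which is optimal.
\item[(B)] \emph{Control on part of the boundary} (Theorem~\ref{thm:partial}). The same tracking property holds, with bounded dissipation, if $\dot z_d$ is supported in a compact subset of an open set $F\subset\Omega$. The threshold then depends on this subset. The set $F$ contains a collar of the interior of $\Gamma_D$.
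\item[(C)] \emph{Further results for the whole boundary} (Section~\ref{sec:initial}). From any admissible initial state, every continuous path of divergence-free displacements is approximately followed by at least one weak solution. For such targets, tracked in $L^1$, the optimal value of \eqref{eq:P} tends to zero with $\alpha$. In the plane, every displacement with a smooth stream function is reached \emph{exactly} from the zero state, with zero final stress.
\item[(D)] \emph{Obstructions at bounded dissipation} (Section~\ref{sec:limits}). In (A), smallness in $C^2$ can be replaced neither by boundedness in $C^2$ nor by smallness in $C^{1,\gamma}$, $\gamma<1$. In (B), a given compact part of the body cannot be worked from a sufficiently small patch.
\end{enumerate}
In particular, one can rearrange the interior by any compactly supported divergence-free displacement, return the boundary to its initial position, and leave the body stress-free, up to arbitrarily small errors and with arbitrarily little redundant work.

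The proof of (A) and (B) has three steps.
\begin{enumerate}
\item The von Mises stress of an elastic field obeys no maximum principle. We construct elastic fields that touch the yield surface at one given point and in one given direction, even in the presence of a small residual stress.
\item Sweeping this focus through the body many times deposits any prescribed plastic strain. The resulting path violates the flow rule only slightly, so its stress is close to the true one.
\item This does not yet control the displacement. For that we deposit the strain in finitely many stages, each with a single constant direction $N$. During a stage, the strain error of any weak solution is almost parallel to $N$. Since $\tr N=0$, there is a basis of directions in which $N$ does not stretch, and the displacement error can be integrated along them.
\end{enumerate}

We now relate this to earlier work. Weak solutions of \eqref{eq:S} go back to Suquet \cite{Suquet}; see also \cite{DDM,Temam}. Optimal control is treated in \cite{MW1,MW2} for perfect plasticity, in \cite{Wachsmuth} for plasticity with hardening, and in \cite{Stolz} as a tool for inverse problems. Among the closest controllability results we know are those for an elastoplastic oscillator \cite{MNR} and for a model of remodelling \cite{DZ}. In finite lattices of elastoplastic springs, large cyclic displacements can make the stress forget its initial value \cite{GM}. Control by eigenstrain \cite{NLZ} assumes that the inelastic strain can be prescribed in the interior. Result (A) shows that, for trace-free strains with small residual stress, the boundary suffices to do so. Processes without redundant work are the subject of ideal forming \cite{Hill,CR}, which deals with special flows, at finite strain. We are not aware of a previous boundary controllability theorem for the Prandtl--Reuss system in dimension $n\ge2$.

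Several ingredients are classical. Yield below the surface is familiar from Hertz contact \cite{KLJohnson}. Our stress estimate is the monotonicity argument behind uniqueness of the stress and Melan's shakedown theorem \cite{CJohnson,Koiter}. Rapid switching is the basic device of relaxed control \cite{Warga}. We also use the Runge argument of Lax and Malgrange \cite{Lax,Malgrange} and plane wave decompositions \cite{John}. Lemma~\ref{lem:erase} is a rigorous version of the workshop practice of relieving stress by stretching.

Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:state} recalls the notion of weak solution and proves the stability estimates. The focused fields are constructed in Section~\ref{sec:focus} and used for the main theorems in Section~\ref{sec:tracking}. Sections~\ref{sec:initial} and~\ref{sec:limits} contain (C) and (D).

\section{Notation and Standing Assumptions}\label{sec:notation}

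The following assumptions are in force throughout.

\paragraph{General notation}
Function spaces are taken over $\Omega$ unless stated otherwise. Displacements take values in $\R^n$, and stresses and strains in the symmetric matrices. We write $(\cdot,\cdot)$ for the integral of the pointwise scalar product, and $L^2(V)$, $H^1(V)$, $C(V)$ for spaces of $V$-valued functions on $[0,T]$. States are measured in
\[
 X:=L^1\times L^2,\qquad \|(u,\sigma)\|_X:=\|u\|_{L^1}+\|\sigma\|_{L^2}.
\]
Matrices carry the Frobenius norm, $\tau^D:=\tau-\frac1n(\tr\tau)I$, and $a\odot b:=\frac12(a\otimes b+b\otimes a)$. The set of symmetric trace-free matrices of norm one is $\Sb$. The $L^2$-projection onto the infinitesimal rigid motions is $\Pi$, and $\mathfrak M$ denotes finite measures. ``Smooth'' means $C^\infty(\bar\Omega)$.

\paragraph{Domain}
$\Omega\subset\R^n$, $n\geq 2$, is a bounded connected open set of class $C^\infty$ with outer normal $\nu$. The set $\Gamma_D\subset\partial\Omega$ is closed and has nonempty relative interior $\Gamma_D^\circ$, and $\Gamma_N:=\partial\Omega\setminus\Gamma_D$ may be empty. As in \cite{MW2}, $\Omega\cup\Gamma_N$ is regular in the sense of Gr\"oger. The space $H^1_D$ is the closure in $H^1$ of the smooth displacements that vanish near $\Gamma_D$.

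\paragraph{Coefficients and yield condition}
We have $\Cb\xi=2\mu\xi+\lambda(\tr\xi)I$ with constants $\mu>0$ and $2\mu+n\lambda>0$. We set $\Ab:=\Cb^{-1}$ and $\|\tau\|_\Ab^2:=(\Ab\tau,\tau)$. The yield stress is normalized to one:
\[
 \KK:=\{\tau\in L^2:|\tau^D|\le1\text{ a.e.}\}.
\]

\paragraph{Stress spaces}
The equation $\div\tau=f$ means $(\tau,\sym\varphi)=-(f,\varphi)$ for all $\varphi\in H^1_D$. It thus includes $\tau\nu=0$ on $\Gamma_N$. We put
\begin{gather*}
 \Sigma:=\{\tau\in L^2:\tau^D\in L^\infty,\ \div\tau\in L^n\},\qquad \EE:=\{\tau\in L^2:\div\tau=0\},\\
 \HH:=\{\Cb\sym\varphi:\varphi\in H^1\}\cap\EE .
\end{gather*}
Elements of $\HH$ are called \emph{elastic fields}, and $\HH^\infty$ consists of those with smooth $\varphi$. The components of an elastic field are biharmonic in $\Omega$.

\paragraph{Standard estimates}
We use three known facts. First, let $O$ be a smooth bounded domain and $2\le p<\infty$. If $\tau\in L^2(O)$ is divergence-free in the sense of distributions, then Ne\v{c}as' inequality \cite[Chap.~III]{Galdi} gives
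\begin{equation}\label{eq:necas}
 \|\tau-\bar\pi I\|_{L^p(O)}\le C\|\tau^D\|_{L^p(O)},\qquad \bar\pi:=\frac1{n|O|}\int_O\tr\tau\dd x .
\end{equation}
Second, if $\Gamma_D\subset\partial O$, then \cite[Chap.~II, Proposition~2.4]{Temam} gives
\begin{equation}\label{eq:korn}
 \|\varphi\|_{L^1(O)}\le C\|\sym\varphi\|_{L^1(O)}\qquad\text{for all $\varphi\in H^1(O)$ that vanish on $\Gamma_D$.}
\end{equation}
Third, the pure traction problem for the Lam\'e system in $\Omega$ is solvable, uniquely up to rigid motions, whenever the data annihilate the rigid motions. It satisfies the $W^{2,p}$ estimates and the Schauder estimates of all orders \cite{ADN}.

\paragraph{Unloading}
For $\sigma\in L^2$ define $P\sigma\in H^1$ by
\[
 \Pi P\sigma=0,\qquad(\Cb\sym P\sigma,\sym\varphi)=(\sigma,\sym\varphi)\quad\forall\,\varphi\in H^1 .
\]
The \emph{residual stress} is $R\sigma:=\sigma-\Cb\sym P\sigma$. The operator $R$ is the $\Ab$-orthogonal projection onto the fields that annihilate $\sym H^1$. The \emph{unloaded state} is
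\[
 \Un(u,\sigma):=(u-P\sigma,R\sigma).
\]
The linear map $\Un$ is bounded on $X$ and does not change the plastic strain $\sym u-\Ab\sigma$.

\paragraph{Initial data and controls}
We assume $u_0\in H^2$, $\sigma_0\in\EE\cap\KK$, and $\tr(\sym u_0-\Ab\sigma_0)=0$. A \emph{control} is a function $u_D\in H^1(H^2)$ with $u_D(0)=u_0$ on $\Gamma_D$.

\section{State Equation}\label{sec:state}

We use the solution concept of \cite[Definition~3.4]{MW2}. Let $\UU$ be the space of all $u\in H^1(L^{n/(n-1)})$ for which $\sym\dot u$ is a weakly measurable, square integrable function of time with values in $\mathfrak M(\Omega)$.

\begin{definition}[Weak solution]
For $(u,\sigma)\in\UU\times H^1(L^2)$ and $\eta\in\Sigma$ set
\begin{equation}\label{eq:pairing}
 \dual{\dot z}{\eta}:=(\sym\dot u_D-\Ab\dot\sigma,\eta)-(\dot u-\dot u_D,\div\eta).
\end{equation}
The pair is a \emph{weak solution} if it attains the initial data, $\sigma(t)\in\EE\cap\KK$ for all $t$, and, for almost all $t$,
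\begin{equation}\label{eq:flow}
 \dual{\dot z}{\zeta}\le\dual{\dot z}{\sigma}=:D(t)\qquad\forall\,\zeta\in\Sigma\cap\KK .
\end{equation}
Its \emph{dissipation} is $\Diss:=\int_0^TD\dd t$. This is the work done by the boundary minus the gain in elastic energy.
\end{definition}

A weak solution exists for every $\dot u_D\in L^2(H^1)$ and every initial stress in $\EE\cap\KK$; see \cite[R\'esultat~2]{Suquet} and \cite[Section~3]{MW2}. Only the rates of $u$ and $u_D$ enter \eqref{eq:flow}. Weak solutions can therefore be restarted from their final state and concatenated. They can also be reparametrized by increasing piecewise affine maps. By scaling, \eqref{eq:flow} implies
\begin{equation}\label{eq:Dbound}
 |\dual{\dot z}{\eta}|\le\|\eta^D\|_{L^\infty}D\qquad\forall\,\eta\in\Sigma .
\end{equation}
For $\eta\in C_c^\infty(\Omega)$, the pairing \eqref{eq:pairing} is the time derivative of the distribution $z:=\sym u-\Ab\sigma$ applied to $\eta$. In particular, $\tr z=0$ in $\Omega$ at all times.

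We shall compare weak solutions with smooth paths that need not satisfy the flow rule.

\begin{definition}[Smooth states and paths]\label{def:path}
A \emph{smooth state} is a smooth pair $(v,\tau)$ with $\tau\in\EE$ whose plastic strain $\sym v-\Ab\tau$ is trace-free. A \emph{path} is a family of smooth states with $\tau(t)\in\KK$ that is continuous in $t$ and of class $C^\infty$ on $[t_i,t_{i+1}]\times\bar\Omega$ for a finite partition $(t_i)$ of the time interval. A \emph{polygon} is a path that is piecewise affine in $t$.
\end{definition}

For a smooth trace-free field $p$, put $\rho[p]:=-R\Cb p$. Then $(P\Cb p,\rho[p])$ is a smooth state with plastic strain $p$. Hence a smooth state $(v,\tau)$ with plastic strain $p$ is specified by an arbitrary choice of $\tau\in\rho[p]+\HH^\infty$ and of the rigid motion $\Pi v$. It satisfies
\begin{equation}\label{eq:unload}
 \Un(v,\tau)=(P\Cb p+\Pi v,\ \rho[p]).
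\end{equation}

For the rest of this section, $(v,\tau)$ is a path on $[t_0,t_1]$, and $(u,\sigma)$ is any weak solution on this interval with $\dot u_D=\dot v$. Their initial values may differ. We write
\[
 q:=\sym\dot v-\Ab\dot\tau,\qquad \mathfrak d:=\int_\Omega\big(|q|-q:\tau\big)\dd x\ge0,\qquad w:=u-v,\qquad e:=\sigma-\tau .
\]
The \emph{defect} $\mathfrak d$ measures how much the path violates the flow rule. In this notation,
\begin{equation}\label{eq:id}
 \dual{\dot z}{\eta}=(q-\Ab\dot e,\eta)-(\dot w,\div\eta).
\end{equation}

\begin{lemma}[Stability of the stress]\label{lem:stress}
Let $G:=\dual{\dot z}{e}$. For almost all $t$,
\begin{equation}\label{eq:adm}
 \dual{\dot z}{\eta}\le G\qquad\text{for all $\eta\in\Sigma$ with $\tau(t)+\eta\in\KK$.}
\end{equation}
In particular $G\ge0$. Moreover,
\begin{equation}\label{eq:energy}
 \frac12\frac{\mathrm d}{\mathrm dt}\|e\|_\Ab^2+G=(q,e)\le\mathfrak d .
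\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:adm}, take $\zeta=\tau+\eta$ in \eqref{eq:flow}. The identity in \eqref{eq:energy} is \eqref{eq:id} with $\eta=e$. The inequality follows from $q:\sigma=q:\sigma^D\le|q|$.
\end{proof}

To estimate the displacement, we need test fields that are tangential to the yield surface where the material flows. A \emph{window} is a set $Y$ of one of two types, each with a neighborhood $U$ and a cut-off function $\chi$:
\begin{itemize}
\item $Y=\bar B(y_0,a)$ with $\bar B(y_0,4a)\subset\Omega$. Then $U:=B(y_0,2a)$, and $\chi\in C_c^\infty(\Omega;[0,1])$ equals one on $B(y_0,3a)$.
\item $Y=\bar\Omega$, which is allowed only if $\Gamma_N=\emptyset$. Then $U:=\Omega$ and $\chi:=1$.
\end{itemize}

\begin{lemma}[Tangential test fields]\label{lem:test}
Let $Y$ be a window and $N\in\Sb$. There is $c_0>0$ such that every $f\in L^\infty$ with $|f|\le c_0$ admits $\eta_f\in\Sigma$ with
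\[
 \div\eta_f=f,\qquad|\eta_f|\le1\ \text{ in }\Omega,\qquad N:\eta_f=0\ \text{ in }U .
\]
\end{lemma}

\begin{proof}
A trace-free quadratic form has a null vector, and its restriction to the orthogonal complement of this vector is again trace-free. So there is an orthonormal basis $\xi_1,\dots,\xi_n$ with $\xi_i\cdot N\xi_i=0$. Extend $f$ by zero and set
\[
 \eta^1(x):=\chi(x)\sum_{i=1}^n\Big(\int_{-\infty}^0\xi_i\cdot f(x+s\xi_i)\dd s\Big)\,\xi_i\otimes\xi_i .
\]
Then $N:\eta^1=0$. The fields $\eta^1$ and $g:=f-\div\eta^1$ are bounded by $C\|f\|_{L^\infty}$, and $g=0$ in $U$. If $Y=\bar\Omega$, this proves the claim.

Otherwise apply \eqref{eq:korn} in the connected set $O:=\Omega\setminus\bar U$. It shows that $\sym\varphi|_O\mapsto-(g,\varphi)$, $\varphi\in H^1_D$, is a well-defined functional on a subspace of $L^1(O)$, of norm at most $C\|f\|_{L^\infty}$. By the Hahn--Banach theorem, it is represented by some $\eta^2\in L^\infty(O)$ with the same bound. Extend $\eta^2$ by zero and take $\eta_f:=\eta^1+\eta^2$.
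\end{proof}

The point of part (a) below is that its constant does not depend on the variation of $\tau$ in time, which will be very large.

\begin{proposition}[Stability of displacement and dissipation]\label{prop:stab}
Let $\beta\in(0,1]$ satisfy $\|e(t_0)\|_\Ab^2+2\int_{t_0}^{t_1}\mathfrak d\dd t\le\beta^2$, and put $W(t):=w(t)-w(t_0)$.
\begin{enumerate}
\item[(a)] Let $Y$ be a window, $N\in\Sb$, $r\in(0,1)$, and $c_1>0$. Assume that $q=mN$, where $m\ge0$ vanishes for $x\notin Y$, and that
\begin{equation}\label{eq:stage}
 |\tau^D(t,x)-rN|\le1-r-c_1\dist(x,Y)^2\qquad\text{on }[t_0,t_1]\times\Omega .
\end{equation}
With $\mathsf m:=\int_{t_0}^{t_1}\!\int_\Omega m$, we then have
\[
 \sup_t\|W(t)\|_{L^1}\le C(1+\mathsf m)\beta,\qquad\int_{t_0}^{t_1}D\dd t\le\mathsf m+C(1+\mathsf m)\beta .
\]
\item[(b)] Assume that $q=0$, that $\tau$ is affine in $t$, and that $\|\tau(t)\|_{L^2}\le\Lambda$. Then
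\[
 \sup_t\|W(t)\|_{L^1}+\int_{t_0}^{t_1}D\dd t\le C(1+\Lambda)\beta .
\]
\end{enumerate}
The constants depend only on $\Omega$, $\Gamma_D$, $\Cb$ and, in (a), on $Y,N,r,c_1$.
\end{proposition}

\begin{proof}
By \eqref{eq:energy}, $\|e(t)\|_\Ab\le\beta$ for all $t$ and $\int G\dd t\le\beta^2/2$.

(a) Fix $s_0\in(0,r]$. If $Y$ is a ball of radius $a$, we also require $2s_0\le c_1a^2$. By \eqref{eq:stage}, $\tau(t)+\eta\in\KK$ holds whenever
\begin{equation}\label{eq:room}
 |rN+\eta^D|\le r\ \text{ in }U,\qquad|\eta^D|\le2s_0\ \text{ in }\Omega\setminus U .
\end{equation}
For $0<s\le s_0$ and $|f|\le c_0$, the field
\begin{equation}\label{eq:eta}
 \eta:=s\,\eta_f-\frac{s^2}r\chi N
\end{equation}
satisfies \eqref{eq:room}. Indeed, $|\eta|\le 2s$, and in $U$ we have $|rN+\eta^D|^2\le(r-s^2/r)^2+s^2\le r^2$. Since $\eta$ does not depend on time, we may integrate \eqref{eq:adm} using \eqref{eq:id}. As $(q,\eta_f)=0$, this gives
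\[
 -s\,(W(t),f)\le\frac{\beta^2}2+Cs\beta+Cs^2\big(\mathsf m+\|W(t)\|_{L^1}\big).
\]
For fixed $t$, choose $f=-c_0W(t)/|W(t)|$, with $f=0$ where $W(t)=0$. After decreasing $s_0$, the term $Cs^2\|W(t)\|_{L^1}$ is absorbed on the left. The choice $s=s_0\beta$ yields the first estimate.

The field $\eta=s_0(\sigma(t)-\chi N)$ also satisfies \eqref{eq:room}. Hence \eqref{eq:adm} gives $D\le\dual{\dot z}{\chi N}+G/s_0$. By \eqref{eq:id},
\[
 \int_{t_0}^{t_1}D\dd t\le\mathsf m+C\beta+C\|W(t_1)\|_{L^1}+\frac{\beta^2}{2s_0},
\]
which proves the second estimate.

(b) Here $D=G-(\Ab\dot e,\tau)$. We integrate by parts in time and use $\int\|\dot\tau\|_{L^2}\dd t\le2\Lambda$ to obtain $\int D\dd t\le C(1+\Lambda)\beta$. Now take $\eta_f$ from Lemma~\ref{lem:test} for any fixed window and direction. Then \eqref{eq:Dbound} and \eqref{eq:id} give $-(W(t),f)\le\int D\dd t+C\beta$, and we choose $f$ as before.
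\end{proof}

\section{Focusing of Elastic Stresses}\label{sec:focus}

We next construct stresses that reach the yield surface at exactly one point.

\begin{definition}[Focal set and workable pairs]
The \emph{focal set} $F$ consists of all $y\in\Omega$ for which there are $h\in\HH^\infty$ and $c>0$ with $|h^D(y)|=1$ and $|h^D(x)|\le1-c|x-y|^2$ on $\bar\Omega$.

Let $Y$ be a window, $N\in\Sb$, and $\varepsilon_0>0$. The pair $(Y,N)$ is \emph{$\varepsilon_0$-workable} if there are $c,L>0$ with the following property. For every smooth $\rho\in\EE$ with $\|\rho\|_{C^2}\le\varepsilon_0$ and every $y\in Y$, some $\tau\in\rho+\HH^\infty$ satisfies
\begin{equation}\label{eq:focus}
 \tau^D(y)=N,\qquad|\tau^D(x)|\le1-c|x-y|^2\ \text{ on }\bar\Omega,\qquad\|\tau\|_{C^{0,1}(\bar\Omega)}\le L .
\end{equation}
Such a stress is said to be \emph{focused at $y$}.
\end{definition}

For fixed $y$, the conditions \eqref{eq:focus} are convex in $\tau$. They imply \eqref{eq:stage} with $r=\min\{\frac12,\frac c{4L^2}\}$ and $c_1=c/8$, because
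\begin{equation}\label{eq:focusstage}
 |\tau^D-rN|^2=(1-r)|\tau^D|^2-r(1-r)+r|\tau^D-N|^2\le(1-r)^2-\frac c4|x-y|^2 .
\end{equation}

\begin{proposition}[Focusing from the whole boundary]\label{prop:full}
Let $\Gamma_N=\emptyset$. There is $\varepsilon_0>0$, depending only on $\Omega,\lambda,\mu$, such that $(\bar\Omega,N)$ is $\varepsilon_0$-workable for every $N\in\Sb$. In particular, $F=\Omega$.
\end{proposition}

\begin{proof}
Consider the cubic displacement
\[
 \varphi_N(x):=-|x|^2Nx+b\,(x\cdot Nx)\,x,\qquad b:=1-\frac{n\lambda}{(n+4)\mu+(n+2)\lambda}.
\]
We have $\Delta\varphi_N=(4b-2n-4)Nx$ and $\nabla\div\varphi_N=2((n+2)b-2)Nx$. The value of $b$ is such that $\mu\Delta\varphi_N+(\lambda+\mu)\nabla\div\varphi_N=0$. Furthermore,
\[
 N:\sym\varphi_N=-|x|^2+2(b-1)|Nx|^2 .
\]
Since $N\in\Sb$, we have $|Nx|^2\le\frac{n-1}n|x|^2$. Since $\lambda>-2\mu/n$, we have
\[
 b-1<\frac{2n}{n^2+2n-4}\le\frac n{2(n-1)} .
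\]
So a positive multiple $Q_N$ of $\Cb\sym\varphi_N$ satisfies $N:Q_N(x)\le-|x|^2$ and $|Q_N(x)|\le C|x|^2$, uniformly in $N$.

Given $\rho$ and $y\in\bar\Omega$, let $T_y\rho$ be the first-order Taylor polynomial of $\rho$ at $y$. It is divergence-free, and every affine symmetric field is the symmetric gradient of a quadratic displacement. Hence $T_y\rho\in\HH^\infty$. Moreover, $|\rho-T_y\rho|\le C_0\varepsilon_0|x-y|^2$ with $C_0=C_0(\Omega)$. For $\kappa>0$, set $\varepsilon_0:=\kappa/(2C_0)$ and
\[
 \tau:=\rho-T_y\rho+N+\kappa\,Q_N(\cdot-y)\in\rho+\HH^\infty .
\]
Then $g:=\tau^D-N$ satisfies $N:g\le-\frac\kappa2|x-y|^2$ and $|g|\le C\kappa|x-y|^2$. Consequently,
\[
 |\tau^D|^2\le1-\kappa|x-y|^2+C^2\kappa^2|x-y|^4\le1-\frac\kappa2|x-y|^2
\]
once $2C^2\kappa(\diam\Omega)^2\le1$. This gives \eqref{eq:focus}.
\end{proof}

With a Neumann part, one nondegenerate focus already provides enough directions.

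\begin{proposition}[Windows in the focal set]\label{prop:window}
For every $y_0\in F$ there are a window $Y$ that is a ball centered at $y_0$, a number $\varepsilon_0>0$, and a basis $(N_j)\subset\Sb$ of the symmetric trace-free matrices such that all pairs $(Y,\pm N_j)$ are $\varepsilon_0$-workable. In particular, $F$ is open.
\end{proposition}

\begin{proof}
Let $h$ and $c$ belong to $y_0$, and put $N_0:=h^D(y_0)$. Write $j_y\tau:=(\tau(y),\partial_1\tau(y),\dots,\partial_n\tau(y))$, and let $\mathcal J$ be the space of all such jets of divergence-free symmetric fields. By Lemma~\ref{lem:runge}, there is a subspace $V\subset\HH^\infty$ on which $j_{y_0}:V\to\mathcal J$ is bijective. For $y$ near $y_0$, the map $j_y:V\to\mathcal J$ is then bijective too, with an inverse that depends continuously on $y$.

For $N\in\Sb$, let $J_N\in\mathcal J$ be the jet with value $N+\frac1n\tr h(y_0)I$ and derivatives $G_k+\pi_kI$, where
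\[
 G_k:=\partial_kh^D(y_0)-\big(N:\partial_kh^D(y_0)\big)N,\qquad(\pi_1,\dots,\pi_n)^\top:=-\sum_kG_ke_k .
\]
Since $|h^D|^2$ is stationary at $y_0$, we have $J_{N_0}=j_{y_0}h$. Given $\rho,y,N$, let $\tau\in\rho+h+V$ be determined by $j_y\tau=J_N$. Then $\tau^D(y)=N$ and $\nabla|\tau^D|^2(y)=0$. Moreover, $\|\tau-h\|_{C^2}\to0$ as $(y,N,\|\rho\|_{C^2})\to(y_0,N_0,0)$.

The Hessian of $|h^D|^2$ at $y_0$ is at most $-2cI$. For parameters close to $(y_0,N_0,0)$, the Hessian of $|\tau^D|^2$ is therefore at most $-cI$ on a fixed ball around $y_0$. Outside this ball, $|\tau^D|$ stays below a fixed number less than one. This proves \eqref{eq:focus} for all $N$ in a neighborhood of $N_0$ in $\Sb$, and such a neighborhood contains a basis. For the direction $-N$, apply the result to $-\rho$ and change the sign. Taking $\rho=0$ shows that $F$ is open.
\end{proof}

\begin{proposition}[The focal set contains a collar]\label{prop:collar}
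For every compact $\Gamma'\subset\Gamma_D^\circ$ there is $\delta_0>0$ such that $a-\delta\nu(a)\in F$ for all $a\in\Gamma'$ and $0<\delta<\delta_0$.
\end{proposition}

\begin{proof}
\emph{Step 1. A focus in the half-space $\{x_n\ge0\}$.}
Let $g$ be a harmonic function with $\nabla g(x)=(x+e_n)/|x+e_n|^n$. The field $H_0:=-\nabla^2g/\sqrt{n(n-1)}$ is trace-free and is the stress of a solution of the Lam\'e system. It satisfies $|H_0(x)|=|x+e_n|^{-n}\le1$ in the half-space, and $N_0:=H_0(0)\in\Sb$ is a positive multiple of $(e_n\otimes e_n)^D$. With $b_0:=2\mu/(\lambda+\mu)$, the Papkovich--Neuber displacement
\[
 \varphi:=\nabla\big(x_n\partial_ng+b_0(1-\tfrac1n)g\big)-(2+b_0)\,\partial_ng\;e_n
\]
satisfies $\Delta\varphi=2\nabla\partial_n^2g$ and $\div\varphi=-b_0\partial_n^2g$. It therefore solves the Lam\'e system, and one computes $(\sym\varphi)^D_{nn}=x_n\partial_n^3g$. A positive multiple $H_1$ of $\Cb\sym\varphi$ thus satisfies
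\[
 N_0:H_1=f:=\frac{x_n}{|x+e_n|^{n+1}}\cdot\frac{(n+2)s^3-3s}{n-1},\qquad s:=\frac{x_n+1}{|x+e_n|}\in(0,1].
\]
The second factor is at most one, with equality on the $x_n$-axis. The first has a unique, nondegenerate maximum at $e_n/n$. So the same is true of $f$. Also, $H_1$ and $f$ tend to zero at infinity.

Let $H(x):=H_0(\kappa^2x)+\kappa H_1(x)$. Then
\[
 \frac{|H^D|^2-1}{2\kappa}=\frac{|H_0(\kappa^2x)|^2-1}{2\kappa}+H_0(\kappa^2x):H_1+\frac\kappa2|H_1^D|^2 .
\]
As $\kappa\searrow0$, the right-hand side tends to $f$ locally in $C^2$. It is also at most $f+o(1)$ uniformly in the half-space. For small $\kappa$, the function $|H^D|^2$ hence has a unique global maximum in the half-space, which is interior and nondegenerate. We fix such a $\kappa$ and move the maximum to $e_n$ by a tangential translation and a dilation. The resulting field $H$ is smooth except at two poles in $\{x_n<0\}$, and $\nabla^kH=O(|x|^{-n-k})$ at infinity. For some $\theta_0\in(0,\frac12)$, the set $\{x_n\ge-2\theta_0\}$ contains no pole, and $e_n$ is still the unique maximum point in this set.

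\emph{Step 2. Transfer to $\Omega$.}
By Proposition~\ref{prop:full}, we may assume $\Gamma_N\ne\emptyset$. Choose coordinates with $a=0$ and $\nu(a)=-e_n$. For $\theta\in\R^n$ with $|\theta|\le\theta_0$, put $h_\theta(x):=H(x/\delta-\theta)$. On bounded sets, $\Omega/\delta$ converges to the half-space as $\delta\to0$. So $h_\theta$ is smooth on $\bar\Omega$ for small $\delta$.

At a fixed distance from $a$, all derivatives of $h_\theta$ are $O(\delta^n)$. Multiply $h_\theta\nu$ by a fixed cut-off function that is one on $\Gamma_N$ and zero near $\Gamma'$. Then add a linear combination of fixed tractions supported in $\Gamma_D^\circ$ so that the result annihilates the rigid motions. The solution of the Lam\'e system with this traction has a stress $h_\theta'$ that is $O(\delta^n)$ in $C^2(\bar\Omega)$ and depends continuously on $\theta$. By construction, $h_\theta-h_\theta'\in\HH^\infty$.

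By Step~1, $|(h_\theta-h'_\theta)^D|^2$ has a unique, nondegenerate maximum on $\bar\Omega$ when $\delta$ is small. It lies at $\delta(e_n+\theta+k_\delta(\theta))$, where $k_\delta$ is continuous and tends to zero uniformly. Brouwer's theorem gives $\theta$ with $\theta=-k_\delta(\theta)$. After normalizing the field, we get $\delta e_n\in F$. All bounds are uniform in $a\in\Gamma'$.
\end{proof}

\section{Tracking of Trajectories}\label{sec:tracking}

We measure tracking errors $\mathbf x\in C(X)$ by
\[
 \tnorm{\mathbf x}:=\|\mathbf x\|_{L^2(X)}+\|\mathbf x(T)\|_X+\|\Un\mathbf x\|_{C(X)}\le C\|\mathbf x\|_{C(X)} .
\]
This norm tolerates short elastic excursions to the yield surface, but it controls the unloaded state at every instant. The plastic strain of a target $(u_d,\sigma_d)$ is denoted by $z_d$.

\begin{proposition}[Deposition of plastic strain]\label{prop:deposit}
Let $(u_d,\sigma_d)$ be a polygon on $[0,T]$ with $\|R\sigma_d(t)\|_{C^2}<\varepsilon_0$ for all $t$. Assume that on each of its segments there is a finite decomposition
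\begin{equation}\label{eq:decomp}
 \dot z_d=\sum_{j=1}^Jm_jN_j,\qquad0\le m_j\in C^\infty(\bar\Omega),\qquad\supp m_j\subset Y_j,
\end{equation}
with $\varepsilon_0$-workable pairs $(Y_j,N_j)$. Put $\mathsf m_d:=\int_0^T\!\int_\Omega\sum_jm_j$. Then for every $\epsilon>0$ there are $\beta_0>0$ and a polygon $(v,\tau)$ starting at $(u_d,\sigma_d)(0)$ with the following property. Every weak solution with $\dot u_D=\dot v$ and $\|\sigma(0)-\sigma_d(0)\|_\Ab\le\beta_0$ satisfies
\[
 \tnorm{(u-u_d,\sigma-\sigma_d)}\le\epsilon+(2+\sqrt T)\|u(0)-u_d(0)\|_{L^1},\qquad\Diss\le\mathsf m_d+\epsilon .
\]
\end{proposition}

\begin{proof}
We use four parameters, chosen in this order: a time step $d$, a spot size $\delta$, a number of passes $M$, and a time fraction $\vartheta$.

\emph{Step 1. Division into stages.}
Refine the partition of the target to a partition $(t_i)$ with steps $d_i:=t_{i+1}-t_i\le d$. In the $i$th time step, we pass from $z_d(t_i)$ to $z_d(t_{i+1})$ in $J$ \emph{stages}. The $j$th stage adds $d_im_jN_j$ to the plastic strain. Recall that $\rho[z_d]=R\sigma_d$. If $d$ is small, there is thus $\varepsilon_1<\varepsilon_0$ such that $\|\rho[p]\|_{C^2}\le\varepsilon_1$ for the plastic strain $p$ at the beginning and at the end of every stage.

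\emph{Step 2. Construction of one stage.}
Consider a stage from $p$ to $p+mN$, where $(Y,N)$ is $\varepsilon_0$-workable and $\supp m\subset Y$. Choose points $y_1,\dots,y_K\in Y$ and functions $0\le\phi_k\in C_c^\infty(B(y_k,\delta))$ with $\sum_k\phi_k=1$ on $Y$. Set
\[
 p_{l,k}:=p+\frac1M\big(l+\phi_1+\dots+\phi_k\big)\,mN,\qquad0\le l<M,\quad0\le k\le K .
\]
Then $p_{l,K}=p_{l+1,0}$ and $p_{M-1,K}=p+mN$. By convexity, $\|\rho[p_{l,k}]\|_{C^2}\le\varepsilon_1+C(\delta)/M$. We take $M$ so large that this is at most $\varepsilon_0$.

For each $(l,k)$ with $k\ge1$, pick two smooth states with plastic strains $p_{l,k-1}$ and $p_{l,k}$ whose stresses are both focused at $y_k$. Join them by a segment. By convexity, the stress remains focused at $y_k$ along this segment. The rate $q$ is a positive multiple of $\phi_kmN$, so that
\begin{equation}\label{eq:smalldefect}
 |q|-q:\tau=|q|\,N:\big(\tau(y_k)-\tau(x)\big)\le L\delta|q| .
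\end{equation}
Order these segments lexicographically in $(l,k)$. The end of one and the beginning of the next have the same plastic strain. We join them by a further segment, on which $q=0$. By \eqref{eq:focusstage}, all vertices satisfy \eqref{eq:stage}, and this condition is convex. The entire stage therefore meets the assumptions of Proposition~\ref{prop:stab}(a), with $\mathsf m=\int_\Omega m$ and with $r,c_1$ independent of $\delta$ and $M$.

\emph{Step 3. Assembly.}
In the $i$th time step, we start at $(u_d,\sigma_d)(t_i)$, run through the $J$ stages, and end at $(u_d,\sigma_d)(t_{i+1})$. The $J+1$ gaps are bridged by segments with $q=0$, which stay in $\KK$ by convexity. At all intermediate vertices we choose $\Pi v=\Pi u_d(t_i)$. We traverse this polygon during $[t_i,t_i+\vartheta d_i]$ and then rest until $t_{i+1}$. This defines $(v,\tau)$.

At all times, its plastic strain and $\Pi v$ differ from $z_d$ and $\Pi u_d$ by at most $Cd$ in the supremum norm. By \eqref{eq:unload}, the unloaded states differ by at most $Cd$ in $X$. During the rests, the same is true of the states themselves, and they coincide at time $T$. Hence
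\begin{equation}\label{eq:err1}
 \tnorm{(v-u_d,\tau-\sigma_d)}\le Cd+C(d,\delta,M)\sqrt\vartheta ,
\end{equation}
where the first constant is independent of all four parameters.

\emph{Step 4. Comparison with weak solutions.}
By \eqref{eq:smalldefect}, $2\int_0^T\mathfrak d\dd t\le C\delta$ with $C$ independent of the parameters. Put $\beta^2:=\beta_0^2+C\delta$ and assume $\beta\le1$. By \eqref{eq:energy}, this $\beta$ is admissible in Proposition~\ref{prop:stab} on every subinterval. We apply part (a) to the stages, and part (b) to the bridging segments and rests. The number of these pieces depends on $d$, but not on $\delta$, $M$, or $\vartheta$. The bound $\Lambda$ in (b) is uniform by \eqref{eq:focus}. Summation gives
\begin{equation}\label{eq:err2}
 \|(w-w(0),e)\|_{C(X)}\le C(d)\beta,\qquad\Diss\le\mathsf m_d+C(d)\beta .
\end{equation}
Finally, $\tnorm{(w(0),0)}=(2+\sqrt T)\|w(0)\|_{L^1}$. The claim follows from \eqref{eq:err1} and \eqref{eq:err2} if we first fix $d$, then $\delta$ and $\beta_0$, then $M$, and at last $\vartheta$.
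\end{proof}

We come to the main result. Recall that a path in the sense of Definition~\ref{def:path} is not required to satisfy the flow rule.

\begin{theorem}[Tracking from the whole boundary with minimal dissipation]\label{thm:main}
Let $\Gamma_N=\emptyset$, and let $\varepsilon_0=\varepsilon_0(\Omega,\lambda,\mu)>0$ be as in Proposition~\ref{prop:full}. Let $(u_d,\sigma_d)$ be a path on $[0,T]$ that starts at $(u_0,\sigma_0)$ and satisfies
\begin{equation}\label{eq:small}
 \|R\sigma_d(t)\|_{C^2(\bar\Omega)}<\varepsilon_0\qquad\forall\,t\in[0,T].
\end{equation}
Then there are controls $u_{D,k}$, smooth in space and piecewise affine in time, such that every choice of associated weak solutions $(u_k,\sigma_k)$ satisfies
\begin{equation}\label{eq:track}
 \tnorm{(u_k-u_d,\sigma_k-\sigma_d)}\to0
\end{equation}
and
\begin{equation}\label{eq:work}
 \Diss_k\to\int_0^T\!\!\int_\Omega|\dot z_d|\dd x\dd t .
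\end{equation}
Conversely, every sequence of weak solutions with \eqref{eq:track} satisfies $\liminf_k\Diss_k\ge\int_0^T\!\int_\Omega|\dot z_d|$.
\end{theorem}

\begin{proof}
\emph{Step 1. Lower bound.}
Unloading does not change the plastic strain. So \eqref{eq:track} implies $z_k(t)\to z_d(t)$ in distributions for every $t$. Test \eqref{eq:Dbound} with $\eta\in C_c^\infty(\Omega)$, $|\eta|\le1$, and integrate over $(s,t)$. This gives
\[
 \|z_d(t)-z_d(s)\|_{L^1}\le\liminf_{k}\int_s^tD_k .
\]
Summing over a partition and taking the supremum over all partitions proves the last assertion.

\emph{Step 2. An economical decomposition.}
Let $p$ be smooth and trace-free, and let $\epsilon>0$. Take a smooth partition of unity $(\psi_i)$ on $\bar\Omega$ with small supports, and points $x_i\in\supp\psi_i$. Then $p=\sum_i\psi_i\,p(x_i)+p'$, where $p'$ and $\sum_i\psi_i|p(x_i)|-|p|$ are uniformly as small as we wish. Expand $p'=\sum_ja_jE_j$ in an orthonormal basis $(E_j)\subset\Sb$, and write
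\begin{equation}\label{eq:signs}
 a_jE_j=(\|a_j\|_{L^\infty}+a_j)\,E_j+\|a_j\|_{L^\infty}\,(-E_j).
\end{equation}
This yields a finite sum $p=\sum m_jN_j$ with $N_j\in\Sb$, smooth $m_j\ge0$, and $\sum m_j\le|p|+\epsilon$.

\emph{Step 3. Conclusion.}
The piecewise affine interpolants of the target converge to it in $C(X)$. By convexity, they are polygons that satisfy \eqref{eq:small}, and interpolation does not increase $\int\!\!\int|\dot z_d|$. By Step~2 and Proposition~\ref{prop:full}, they admit decompositions \eqref{eq:decomp} with $Y_j=\bar\Omega$ and $\mathsf m_d\le\int\!\!\int|\dot z_d|+\epsilon T|\Omega|$. We apply Proposition~\ref{prop:deposit} with $u_D:=v$ and let $\epsilon$ and the interpolation step tend to zero. This proves \eqref{eq:track} and the upper bound in \eqref{eq:work}.
\end{proof}

\begin{theorem}[Tracking from part of the boundary]\label{thm:partial}
Let $\Gamma_D$ be as in Section~\ref{sec:notation}, and let $Z$ be a compact subset of the focal set $F$. There is $\varepsilon_0>0$, depending also on $Z$ and $\Gamma_D$, with the following property. Let $(u_d,\sigma_d)$ be a path that starts at $(u_0,\sigma_0)$, satisfies \eqref{eq:small}, and has $\supp\dot z_d(t)\subset Z$ for almost all $t$. Then there are controls, smooth in space and piecewise affine in time, such that every choice of associated weak solutions satisfies \eqref{eq:track} and $\sup_k\Diss_k<\infty$.
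\end{theorem}

\begin{proof}
Cover $Z$ by the interiors of finitely many windows $Y_i$ from Proposition~\ref{prop:window}. Let $(N_{ij})_j$ be their bases, and let $\varepsilon_0$ be the least of their thresholds. Choose smooth $\psi_i\ge0$ supported in $Y_i$ with $\sum_i\psi_i=1$ on $Z$. Let $p$ be smooth, trace-free, and supported in $Z$. For each $i$, expand $p$ in the basis $(N_{ij})_j$, make the coefficients nonnegative as in \eqref{eq:signs}, and multiply by $\psi_i$. Summing over $i$ gives a decomposition of type \eqref{eq:decomp} whose coefficients add up to at most $C\|p\|_{L^\infty}$. Interpolation in time preserves the support condition and does not increase $\|\dot z_d\|_{L^\infty}$. We conclude as in Step~3 above.
\end{proof}

\section{Reachable States and Optimal Values}\label{sec:initial}

Throughout this section, $\Gamma_N=\emptyset$. We first remove an arbitrary initial stress. The difficulty is to show that the displacement caused by this operation stays under control as the stress tends to zero.

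\begin{lemma}[Stress relief]\label{lem:erase}
There are a divergence-free field $u_\infty\in L^1$ and a sequence of controls with associated weak solutions whose final states converge to $(u_\infty,0)$ in $X$.
\end{lemma}

\begin{proof}
We use homogeneous states $((p+\Ab\tau)x,\tau)$, where the plastic strain $p$ and the stress $\tau$ are constant matrices. Fix $N\in\Sb$, and let $\tau_*:=N+\pi_*I$ with $\pi_*\in\R$ such that $\int_\Omega\tr(\sigma_0-\tau_*)=0$. Consider the path with $p=tN$ and $\tau=\tau_*$ for $t\ge0$. It has $\mathfrak d=0$ and satisfies \eqref{eq:stage} with $Y=\bar\Omega$ and $r=\frac12$. By concatenation, we fix one weak solution on $[0,\infty)$ for $u_D=u_0+v-v(0)$.

Taking $\eta=I$ in \eqref{eq:Dbound} and \eqref{eq:id} gives $(\Ab\dot e,I)=0$. So $\tr e$ has mean zero at all times, and \eqref{eq:necas} yields $\|e\|_\Ab\le C\|e^D\|_{L^2}$. From $|N+e^D|\le1$ we get $N:e\le-\frac12|e^D|^2$. Now \eqref{eq:energy} implies
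\[
 \|e(t)\|_\Ab\le C\exp(-\gamma t)\qquad\text{for some }\gamma>0 .
\]
For large integers $k$, Proposition~\ref{prop:stab}(a) then gives $\|w(k+1)-w(k)\|_{L^1}\le C\exp(-\gamma k)$. Hence $w(k)$ converges in $L^1$ to some $u_\infty$.

Now stop at time $k$ and continue the path by three segments of homogeneous states. First change $\tau$ to $-N$ with $p$ fixed. Then decrease $p$ from $kN$ to $0$ with $\tau=-N$. Finally change $\tau$ to $0$. The defect still vanishes, and the path ends at $(0,0)$. Continue the weak solution in any way. By Proposition~\ref{prop:stab}, $w$ changes by at most $C(1+k)\exp(-\gamma k)$ in $L^1$, and by \eqref{eq:energy}, $\|e\|_\Ab$ does not increase. The final states therefore tend to $(u_\infty,0)$. They satisfy $\div u=\tr\Ab\sigma$ in $\Omega$, so $\div u_\infty=0$. It remains to rescale time to $[0,T]$.
\end{proof}

Let $\MM$ be the convex set of smooth states $(v,\tau)$ with $\tau\in\KK$ and $\|R\tau\|_{C^2}<\varepsilon_0$, where $\varepsilon_0$ is as in Theorem~\ref{thm:main}. Let $\overline\MM$ be its closure in $X$. By Lemma~\ref{lem:dense}, $\overline\MM$ contains $(u,0)$ for every divergence-free $u\in L^1$.

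\begin{theorem}[Arbitrary initial states]\label{thm:initial}
Let $\Gamma_N=\emptyset$, let $(u_0,\sigma_0)$ be any initial state as in Section~\ref{sec:notation}, and let $\mathbf x_d:[0,T]\to\overline\MM$ be continuous. For every $\epsilon>0$ there are a control and an associated weak solution $\mathbf x=(u,\sigma)$ with
\[
 \|\mathbf x-\mathbf x_d\|_{L^2(X)}+\|\mathbf x(T)-\mathbf x_d(T)\|_X\le\epsilon .
\]
In particular, a state $(u_1,0)\in X$ is a limit of reachable states if and only if $\div u_1=0$.
\end{theorem}

\begin{proof}
Take $u_\infty$ from Lemma~\ref{lem:erase} and a smooth divergence-free $\tilde u$ with $\|\tilde u-u_\infty\|_{L^1}<\epsilon$. Approximate $\mathbf x_d$ uniformly by a polygon in $\MM$, and modify this polygon on a short initial interval so that it starts at $(\tilde u,0)$. We can keep the error below $\epsilon$ in $L^2(X)$ and at time $T$. As in the proof of Theorem~\ref{thm:main}, Proposition~\ref{prop:deposit} applies to this polygon and provides $(v,\tau)$ and $\beta_0$.

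By Lemma~\ref{lem:erase}, some weak solution reaches a state with $\|u-\tilde u\|_{L^1}<\epsilon$ and $\|\sigma\|_\Ab\le\beta_0$. We continue it with $\dot u_D=\dot v$. The continuation follows $\mathbf x_d$ with error at most $C\epsilon$, where $C$ depends only on $T$. Finally, we rescale the first part to $[0,t_1]$ and the second to $[t_1,T]$. Both parts are continuous with values in $X$, so the additional error vanishes as $t_1\to0$. The condition $\div u_1=0$ is necessary because $\tr z=0$ for all weak solutions.
\end{proof}

\begin{corollary}[Vanishing Tikhonov parameter]
Let $\Gamma_N=\emptyset$, let $u_d\in C(L^1)$ satisfy $\div u_d(t)=0$ for all $t$, and let
\[
 \Psi(u):=\int_0^T\|u-u_d\|_{L^1}^2\dd t+\|u(T)-u_d(T)\|_{L^1}^2 .
\]
Then the optimal value of \eqref{eq:P}, taken over controls and weak solutions as in \cite{MW2}, tends to zero as $\alpha\searrow0$. Optimal displacements converge to $u_d$ in $L^2(L^1)$, and in $L^1$ at time $T$.
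\end{corollary}

\begin{proof}
Optimal solutions exist by \cite[Theorem~4.7]{MW2}, since $\Psi$ is nonnegative and weakly lower semicontinuous on $\UU$. By Theorem~\ref{thm:initial}, for every $\epsilon>0$ there is a feasible point with $\Psi\le\epsilon^2$. Its Tikhonov term vanishes as $\alpha\searrow0$.
\end{proof}

In two dimensions, a different construction reaches stress-free targets exactly. It is not designed to minimize the dissipation.

\begin{theorem}[Exact controllability in the plane]
Let $n=2$, $\Gamma_N=\emptyset$, and $(u_0,\sigma_0)=(0,0)$. For every $\psi\in C^\infty(\bar\Omega)$ there is a control whose weak solution is unique, is smooth in space, and satisfies $u(T)=(-\partial_2\psi,\partial_1\psi)$ and $\sigma(T)=0$.
\end{theorem}

\begin{proof}
Extend $\psi$ to $C_c^\infty(\R^2)$. Let $\omega_t:=(\cos t,\sin t)$ and $\omega_t^\perp:=(-\sin t,\cos t)$. Fourier inversion in polar coordinates gives
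\[
 \psi(x)=\int_0^\pi g(t,x\cdot\omega_t)\dd t,\qquad g(t,s):=\frac1{4\pi^2}\int_\R\hat\psi(k\omega_t)\exp(\mathrm iks)\,|k|\dd k,
\]
where $g$ is real and smooth. Put $N_t:=\sqrt2\,\omega_t\odot\omega_t^\perp\in\Sb$, and take $M\ge\sup|\partial_s^2g|$. For $t\in[0,\pi]$, define
\[
 \tau(t):=N_t,\qquad v(t,x):=(\Ab N_t)x+\int_0^t\big(\partial_sg(\theta,x\cdot\omega_\theta)\,\omega_\theta^\perp+MN_\theta x\big)\dd\theta .
\]
Then $q=(M+\partial_s^2g/\sqrt2)N_t$, so $\mathfrak d=0$. Add a homogeneous elastic segment from $(0,0)$ at the beginning, and one to zero stress at the end. The resulting path is itself a weak solution for $u_D=v$. Since $\int_0^\pi N_t\dd t=0$, it ends at the target.

For any other weak solution, \eqref{eq:energy} gives $e=0$ and $G=0$. On the two elastic segments, $w$ is constant by Proposition~\ref{prop:stab}(b) with $\beta\to0$. For almost every $t\in(0,\pi)$, insert \eqref{eq:eta} with $N=N_t$, $Y=\bar\Omega$, and $r=\frac12$ into \eqref{eq:adm}. We obtain $-s(\dot w(t),f)\le Cs^2$ for all small $s>0$ and $|f|\le c_0$. Hence $\dot w=0$. A rescaling of time completes the proof.
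\end{proof}

\section{Limits of Controllability}\label{sec:limits}

We finally show that the restrictions in Theorems~\ref{thm:main} and~\ref{thm:partial} reflect actual obstructions. For a smooth field $\rho=R\rho$, define the \emph{contact set}
\[
 F^*(\rho):=\{y\in\Omega:\ |\tau^D(y)|=1\text{ for some }\tau\in(\rho+\HH)\cap\KK\}.
\]
Clearly $F\subset F^*(0)$.

\begin{theorem}[Confinement of plastic flow]\label{thm:confine}
Let $(u_k,\sigma_k)$ be weak solutions for arbitrary controls. Assume that $\sup_k\Diss_k<\infty$ and that $R\sigma_k\to\rho$ in $C(L^2)$, with $\rho$ smooth and independent of time. Then every $y\in\Omega\setminus F^*(\rho)$ is the center of a ball $B$ with
\[
 \sup_t\|z_k(t)-z_k(0)\|_{\mathfrak M(B)}\to0 .
\]
\end{theorem}

\begin{proof}
Write $\sigma_k=\rho+h_k+e_k$ with $h_k:=\sigma_k-R\sigma_k\in\HH$ and $e_k:=R\sigma_k-\rho\to0$ in $C(L^2)$.

\emph{Step 1. A margin near $y$.}
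We claim that there are $\gamma>0$ and a ball $B'\Subset\Omega$ centered at $y$ such that
\begin{equation}\label{eq:margin}
 |(\rho+h_k(t))^D|\le1-\gamma\quad\text{on $B'$, for all $t$ and all large $k$.}
\end{equation}
Otherwise there are $k_j\to\infty$, times $t_j$, and points $y_j\to y$ such that $h^j:=h_{k_j}(t_j)$ satisfies $|(\rho+h^j)^D(y_j)|>1-1/j$. The deviators of $h^j$ are bounded in $L^2$. By \eqref{eq:necas}, so are the fields $h^j-\bar\pi_jI$, where $\bar\pi_j$ is the mean of $\frac1n\tr h^j$. If $\Gamma_N=\emptyset$, then $I\in\HH$, and we subtract $\bar\pi_jI$ from $h^j$. If not, we test $\div h^j=0$ with some $\varphi\in H^1_D$ such that $\int_\Omega\div\varphi\ne0$, and find that $\bar\pi_j$ is bounded.

In both cases, a subsequence converges weakly in $L^2$ to some $h\in\HH$. The convergence is locally uniform because the fields are biharmonic. Since $\sigma_{k_j}(t_j)\in\KK$, we have $\rho+h\in\KK$, and therefore $|(\rho+h)^D(y)|=1$. This contradicts $y\notin F^*(\rho)$.

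\emph{Step 2. A local energy estimate.}
By \eqref{eq:margin}, $|e_k^D|\le2$ on $B'$. Fix $p\in(n,\infty)$. Interpolation and \eqref{eq:necas} give $\epsilon_k:=\sup_t\|e_k(t)\|_{L^p(B')}\to0$. Let $B\Subset B'$ be a concentric ball, and let $\phi\in C_c^\infty(B';[0,1])$ equal one on $B$. For $\eta\in C_c^\infty(B)$ with $|\eta|\le1$, the field
\[
 \zeta:=\sigma_k-\phi e_k+\gamma\eta=(1-\phi)\sigma_k+\phi(\rho+h_k+\gamma\eta)
\]
lies in $\Sigma\cap\KK$. So \eqref{eq:flow} yields $\gamma\dual{\dot z_k}\eta\le\dual{\dot z_k}{\phi e_k}$.

Split $\phi e_k=R(\phi e_k)+\eta_k$. The field $\eta_k=\Cb\sym P(\phi e_k)$ is the stress of the traction-free Lam\'e problem with body force $-e_k\nabla\phi$. The $W^{2,p}$ estimate gives $\|\eta_k\|_{L^\infty}\le C\epsilon_k$. Both summands thus belong to $\Sigma$, and $\dual{\dot z_k}{\eta_k}\le C\epsilon_kD_k$ by \eqref{eq:Dbound}. Since $R$ is $\Ab$-orthogonal and its range annihilates $\sym H^1$,
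\[
 \dual{\dot z_k}{R(\phi e_k)}=-(\Ab R\dot\sigma_k,\phi e_k)=-\frac12\frac{\mathrm d}{\mathrm dt}\int_\Omega\phi\,\Ab e_k:e_k\dd x .
\]
Integrating in time and taking the supremum over $\eta$, we arrive at
\[
 \gamma\|z_k(t)-z_k(0)\|_{\mathfrak M(B)}\le\tfrac12\|e_k(0)\|_\Ab^2+C\epsilon_k\Diss_k\to0 .\qedhere
\]
\end{proof}

\begin{corollary}[Necessity of the restrictions]\label{cor:sharp}
Call a path \emph{trackable} if some sequence of weak solutions with bounded dissipation satisfies \eqref{eq:track}.
\begin{enumerate}
\item[(a)] Let $\Gamma_N=\emptyset$. For all small $\ell>0$ there is a path with constant stress $\rho_\ell=R\rho_\ell$ that is not trackable. The fields $\rho_\ell$ are bounded in $C^2$ and tend to zero in $C^{1,\gamma}$ for every $\gamma<1$ as $\ell\to0$.
\item[(b)] For every compact $Z\subset\Omega$ there is $\delta>0$ such that $Z\cap F^*(0)=\emptyset$ whenever $\diam\Gamma_D\le\delta$. In that case, every trackable path with $\sigma_d=0$ has $\dot z_d=0$ on $Z$.
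\end{enumerate}
\end{corollary}

\begin{proof}
(a) For $i\ne j$ and $\psi\in C_c^\infty(\R^n)$, the Airy field
\[
 \partial_j^2\psi\;e_i\otimes e_i-2\,\partial_i\partial_j\psi\;e_i\odot e_j+\partial_i^2\psi\;e_j\otimes e_j
\]
is divergence-free. Sums of such fields take any prescribed symmetric value at a given point and have arbitrarily small support. Place finitely many of them, with disjoint supports, in $B(0,1)\cap\{x_1>0\}$, and add their reflections under $x\mapsto-x$. In this way we obtain an even, divergence-free field $\rho\in C_c^\infty(B(0,1)\setminus\{0\})$ with $\max_\xi N:\rho(\xi)\ge1$ for every $N\in\Sb$.

Fix $y\in\Omega$. By interior estimates for biharmonic functions, there is $C_0$ such that $|\nabla^2h^D|\le C_0$ in a fixed neighborhood of $y$, for all $h\in\HH$ with $|h^D|\le2$. Put $\rho_\ell(x):=C_0\ell^2\rho((x-y)/\ell)$. These fields have the stated bounds. For small $\ell$, they are supported in $\Omega$ and satisfy $|\rho_\ell|\le1$ and $R\rho_\ell=\rho_\ell$.

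Suppose that $\tau\in(\rho_\ell+\HH)\cap\KK$ and $N:=\tau^D(y)\in\Sb$. Choose $\xi$ with $N:\rho(\xi)\ge1$. Since $N:\tau\le1=N:\tau(y)$,
\[
 0\ge N:\big(\tau(y+\ell\xi)+\tau(y-\ell\xi)-2\tau(y)\big)\ge2C_0\ell^2-C_0\ell^2>0 .
\]
This contradiction shows that $y\notin F^*(\rho_\ell)$. Now take a smooth $u_\ell$ with $\div u_\ell=\tr\Ab\rho_\ell$ and any $N\in\Sb$. The path $(u_\ell+tNx,\rho_\ell)$ has $\dot z_d=N$. Since \eqref{eq:track} implies $R\sigma_k\to\rho_\ell$ in $C(L^2)$ and $z_k(t)\to z_d(t)$ in distributions, Theorem~\ref{thm:confine} shows that this path is not trackable.

(b) Suppose that Dirichlet parts $\Gamma_D^j$ shrink to a point $a\in\partial\Omega$, and that associated elastic fields $h^j\in\KK$ satisfy $\max_Z|(h^j)^D|=1$. As in Step~1 above, $h^j$ is bounded in $L^2$; here one fixed test function vanishing near $a$ controls the mean pressure. A weak limit $h=\Cb\sym\varphi$ annihilates the symmetric gradients of all smooth displacements that vanish near $a$. These displacements are dense in $H^1$, since $n\ge2$. Hence $h=0$, which contradicts the uniform convergence on $Z$. The last claim follows from Theorem~\ref{thm:confine}.
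\end{proof}

\begin{remark}[What remains open]
Corollary~\ref{cor:sharp} concerns tracking in the sense of \eqref{eq:track} at bounded dissipation. It does not exclude that larger residual stresses, or plastic strains far from a small patch, can be approached at the final time through large detours or at unbounded cost. We have not determined the closure of the full reachable set, nor how close $F$ is to $F^*(0)$. Theorem~\ref{thm:initial} makes a claim about one weak solution, whereas Theorems~\ref{thm:main} and~\ref{thm:partial} cover all of them. The reason is that the displacement may be non-unique at the beginning of the stress relief. Other yield conditions and anisotropic elasticity are not treated here.
\end{remark}

\appendix
\section{Auxiliary results}

\begin{lemma}[Runge property for jets]\label{lem:runge}
For $y_0\in\Omega$, the map $j_{y_0}:\HH^\infty\to\mathcal J$ from the proof of Proposition~\ref{prop:window} is onto.
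\end{lemma}

\begin{proof}
Let $\ell$ be a linear functional on the first-order jets of symmetric fields that vanishes on $j_{y_0}\HH^\infty$. The distribution $S:\varphi\mapsto\ell(j_{y_0}\Cb\sym\varphi)$ is supported at $y_0$ and annihilates the rigid motions. Convolve $S$ with the fundamental solution of the Lam\'e system and add a smooth solution of a traction problem. This gives a distribution $\psi$, smooth on $\bar\Omega\setminus\{y_0\}$, that solves the Lam\'e system with body force $S$ and has zero traction on $\partial\Omega$.

Let $g\in C_c^\infty(\Gamma_D^\circ;\R^n)$ annihilate the rigid motions, and let $\varphi$ solve the homogeneous Lam\'e system with traction $g$. Then $\Cb\sym\varphi\in\HH^\infty$, and Betti's formula gives $\int_{\partial\Omega}\psi\cdot g=S(\varphi)=0$. So $\psi$ agrees with a rigid motion on $\Gamma_D^\circ$, which we subtract. Now $\psi$ has zero Cauchy data on $\Gamma_D^\circ$. Its extension by zero solves the Lam\'e system across $\Gamma_D^\circ$ and is therefore analytic there. It follows that $\psi=0$ in the connected set $\Omega\setminus\{y_0\}$.

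Thus $\psi$ has compact support, and $S$ annihilates every polynomial solution of the Lam\'e system. Each element of $\mathcal J$ is the jet of an affine divergence-free field, which is the stress of a quadratic solution. Hence $\ell=0$ on $\mathcal J$.
\end{proof}

\begin{lemma}\label{lem:dense}
Every $u\in L^1$ that is divergence-free in $\Omega$ is the $L^1$-limit of divergence-free fields in $C^\infty(\bar\Omega)$.
\end{lemma}

\begin{proof}
Let $\Phi_s$ be the flow of a smooth, compactly supported vector field that equals $-\nu$ on $\partial\Omega$. For $s>0$ we have $\Phi_s(\bar\Omega)\subset\Omega$. The Piola transform $(\det\nabla\Phi_s)(\nabla\Phi_s)^{-1}(u\circ\Phi_s)$ is divergence-free in a neighborhood of $\bar\Omega$ and tends to $u$ in $L^1$ as $s\searrow0$. Mollifying it proves the claim.
\end{proof}

\end{document}
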